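\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amsthm,amsfonts}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dHS}{d_{HS}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{An Elementary Consistency Proof For Filters\\ Based On Half-space Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A filter removes suspicious values from a data set before a robust estimator is computed. It is consistent if the fraction it removes from clean data tends to zero. \citet{SA2021} introduced a filter based on the half-space depth and derived its consistency from the uniform convergence of both the sample depth and the fitted reference depth. Here we give a short, self-contained proof, which uses only the strong law of large numbers for indicators and dominated convergence. It needs no empirical process theory and no convergence of the reference depth. It applies to any data distribution with a density and any weakly continuous reference family.
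\end{abstract}

\section{Introduction}
\label{sec:introduction}

Outliers may affect entire rows of a data table or, as in the model of \citet{Alqallaf2009}, single cells. A common remedy is to flag the suspicious values and treat them as missing. A rule for doing so is called a filter, and a basic requirement is that it should leave clean data essentially untouched.

\citet{GY2002} chose the number of points to flag by comparing the tail of the sample with that of a reference distribution. \citet{ALYZ2015} applied this rule to each variable in turn, and \citet{LYZ2017} extended it to pairs of variables. \citet{SA2021} expressed these filters in terms of depth functions and proposed a new one, the HS-filter, based on the half-space depth. Their main result (Proposition 2 of their paper) is that the HS-filter is consistent for elliptically symmetric data whose tails are no heavier than those of the reference.

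Their proof splits the difference between the sample depth and the fitted reference depth into three terms. One is non-positive by hypothesis, and each of the others calls for a uniform limit theorem:
\begin{itemize}
\item uniform convergence of the sample depth is quoted from \citet{DG1992}, and rests on the uniform law of large numbers for half-spaces, usually obtained from the theory of \citet{VC1971};
\item uniform convergence of the fitted reference depth is inferred from the continuity of the reference family. It can be justified by a theorem of \citet{Rao1962} when the limit gives no mass to hyperplanes, but it does not follow from weak continuity alone.
\end{itemize}
The Vapnik--Chervonenkis theory can be traded for the theory of weak convergence. One first shows that empirical distributions converge weakly and then applies a uniformity theorem \citep{Rao1962,BT1967}. \citet{MN2026} recently followed this route, by means of the Prokhorov metric, for a related depth. Applied to the HS-filter, it still passes through both uniform limits.

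Here, we compare the two depths directly and apply the tail hypothesis at a \emph{neighbouring} point. This makes the second uniform limit unnecessary. What remains, for the sample and for the reference alike, is a single inequality obtained by rounding a half-space to a grid of cubes. The rounding device is classical: small continuity sets are used in this way by \citet{Rao1962} and \citet{BT1967}, and in the treatment of the Prokhorov metric in \citet[Section 6]{Billingsley1999}. We combine it with the argument of \citet{Scheffe1947}. Our contribution is the reduction of the whole theorem to this inequality.

Section \ref{sec:filters} recalls the filter, and Section \ref{sec:grid} proves the grid inequality. Section \ref{sec:consistency} proves the theorem, and then treats the variant in which the tail region is also estimated. Section \ref{sec:examples} gives two examples concerning the assumptions, and Section \ref{sec:conclusions} concludes.

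\section{The Filter based on Half-space Depth}
\label{sec:filters}

We identify a distribution on $\R^d$ with its probability measure. A half-space is a set $H=\{z: u^\top z\ge t\}$, where the unit vector $u$ is its inner normal. For $s\in\R$ we write
\begin{equation*}
H^{s}=\{z: u^\top z\ge t-s\}.
\end{equation*}
Thus, for $\delta>0$, the half-space $H^\delta$ consists of the points within distance $\delta$ of $H$.

\begin{definition}[Half-space depth]
The depth of $x\in\R^d$ under a distribution $P$ is
\begin{equation*}
\dHS(x;P)=\inf\{P(H): H \text{ is a half-space containing } x\}.
\end{equation*}
\end{definition}

Fix a probability $\beta$. Among the regions $\{x:\dHS(x;P)\ge\alpha\}$ of $P$-probability at least $\beta$, take the smallest. Its complement $C^\beta(P)$ is the \emph{tail region} of $P$. By construction,
\begin{equation}
\label{eqn:tail}
x\in C^\beta(P) \ \text{ and } \ \dHS(y;P)\le \dHS(x;P) \quad\Longrightarrow\quad y\in C^\beta(P).
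\end{equation}

Let $X_1,X_2,\ldots$ be independent with distribution $F_0$, and let $\hat F_n$ be the empirical distribution of the first $n$. Let $T_{0n}$ and $C_{0n}$ be estimators of a location $\mu_0$ and a positive definite scatter matrix $\Sigma_0$. Given a reference family $F(\mu,\Sigma)$, put
\begin{equation*}
F=F(\mu_0,\Sigma_0),\qquad G_n=F(T_{0n},C_{0n}).
\end{equation*}
Continuity of the family is meant in the weak sense. All we use is that, as $(\mu,\Sigma)\to(\mu_0,\Sigma_0)$, the $F(\mu,\Sigma)$-probability of each cube with $F$-null boundary tends to its $F$-probability. This holds, in particular, if the distribution function or the density is pointwise continuous in the parameters.

\begin{definition}[HS-filter]
Let
\begin{equation}
\label{eqn:dn}
d_n=\sup_{x\in C^\beta(F)}\{\dHS(x;\hat F_n)-\dHS(x;G_n)\}^+ ,
\end{equation}
where $\{a\}^+=\max(a,0)$ and an empty supremum is zero. The HS-filter flags the $n_0=\lfloor nd_n\rfloor$ observations of lowest reference depth. It is consistent if $n_0/n\to0$ almost surely.
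\end{definition}

\citet{SA2021} take $F_0$ to be elliptically symmetric, which by their definition means that it has a density $f_0(z)\propto h_0((z-\mu_0)^\top\Sigma_0^{-1}(z-\mu_0))$. We only need that some density $f_0$ exists, so that thin slabs have small probability:
\begin{equation}
\label{eqn:slab}
w(\delta):=\sup_H F_0(H^\delta\setminus H)\to0 \qquad\text{as }\delta\downarrow0 .
\end{equation}
Indeed, a slab of width $\delta$ meets the ball $\|z\|\le r$ in volume at most $\delta(2r)^{d-1}$. Hence $w(\delta)\le r\delta(2r)^{d-1}+F_0\{z:\|z\|>r \text{ or } f_0(z)>r\}$, and we let $\delta\downarrow0$ and then $r\to\infty$.

\section{Half-spaces on a Grid}
\label{sec:grid}

By a $\delta$-grid we mean a partition of $\R^d$ into the half-open cubes of a cubic lattice, each of diameter $\delta$.

\begin{proposition}
\label{prop:grid}
Let $P,P_1,P_2,\ldots$ be distributions such that $P_n(Q)\to P(Q)$ for every cube $Q$ of a $\delta$-grid. Then there are numbers $e_n\to0$ such that, for every half-space $H$,
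\begin{equation*}
P_n(H)\le P(H^\delta)+e_n \qquad\text{and}\qquad P(H)\le P_n(H^\delta)+e_n .
\end{equation*}
\end{proposition}

\begin{proof}
Put $e_n=\sum_Q\{P(Q)-P_n(Q)\}^+$. Each term tends to zero and is at most $P(Q)$, so $e_n\to0$ by dominated convergence. Every union $U$ of cubes satisfies $P(U)-P_n(U)\le e_n$. So does its complement, and therefore $|P(U)-P_n(U)|\le e_n$. Take for $U$ the union of the cubes that meet $H$, and note that $H\subseteq U\subseteq H^\delta$.
\end{proof}

\section{Consistency of the HS-filter}
\label{sec:consistency}

The following statement is Proposition 2 of \citet{SA2021}, with elliptical symmetry relaxed to the existence of a density.

\begin{proposition}
\label{prop:main}
Suppose that $F_0$ has a density, that $T_{0n}\to\mu_0$ and $C_{0n}\to\Sigma_0$ almost surely, and that $F(\mu,\Sigma)$ is continuous in $(\mu,\Sigma)$. If
\begin{equation}
\label{eqn:assumption}
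\dHS(x;F_0)\le \dHS(x;F)\qquad\text{for all } x\in C^\beta(F),
\end{equation}
then $d_n\to0$, and hence $n_0/n\to0$, almost surely.
\end{proposition}

\begin{proof}
Fix $\delta>0$ and a $\delta$-grid whose cubes have $F$-null boundaries. A suitable shift of the standard grid will do, because each marginal of $F$ has at most countably many atoms. Almost surely, for each of the countably many cubes $Q$, we have $\hat F_n(Q)\to F_0(Q)$ by the strong law and $G_n(Q)\to F(Q)$ by continuity. Let $a_n\to0$ and $b_n\to0$ be the respective numbers given by Proposition \ref{prop:grid}.

\emph{The sample.} Let $\|x-y\|\le\delta$. If a half-space $K$ contains $y$, then $K^\delta$ contains $x$, so
\begin{equation*}
\dHS(x;\hat F_n)\le\hat F_n(K^\delta)\le F_0(K^{2\delta})+a_n\le F_0(K)+w(2\delta)+a_n .
\end{equation*}
Taking the infimum over $K$ gives
\begin{equation}
\label{eqn:sample}
\dHS(x;\hat F_n)\le \dHS(y;F_0)+w(2\delta)+a_n .
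\end{equation}

\emph{The reference.} Let $x\in C^\beta(F)$, and let $H$ be a half-space containing $x$, with inner normal $u$. Of the two points $x$ and $x+\delta u$, let $y$ be one with the smaller depth under $F$. By (\ref{eqn:tail}), assumption (\ref{eqn:assumption}) applies at $y$. Since $x+\delta u\in H^{-\delta}$,
\begin{equation}
\label{eqn:reference}
\dHS(y;F_0)\le \dHS(y;F)\le \dHS(x+\delta u;F)\le F(H^{-\delta})\le G_n(H)+b_n .
\end{equation}

As $\|x-y\|\le\delta$, inequalities (\ref{eqn:sample}) and (\ref{eqn:reference}) give $\dHS(x;\hat F_n)\le G_n(H)+w(2\delta)+a_n+b_n$. Taking the infimum over $H$ and then the supremum over $x$, we obtain
\begin{equation*}
0\le \frac{n_0}{n}\le d_n\le w(2\delta)+a_n+b_n .
\end{equation*}
Thus $\limsup_n d_n\le w(2\delta)$ almost surely. Let $\delta=1,\frac12,\frac13,\ldots$ and use (\ref{eqn:slab}).
\end{proof}

\begin{remark}
Rounding to the grid moves a half-space by $\delta$. To move it back, one would need thin slabs to be small under $F$, which is not assumed. In (\ref{eqn:reference}) the point moves with the half-space, and (\ref{eqn:assumption}) passes the displacement to $F_0$, where (\ref{eqn:sample}) has already allowed for it.
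\end{remark}

\subsection{A filter with estimated tail region}
\label{sec:estimated}

In Proposition \ref{prop:main}, as in the original statement and proof, the same region $C^\beta(F)$ appears in the hypothesis and in $d_n$. In their computations with a normal reference, \citet{SA2021} evaluate this region at the estimated parameters. Let $\tilde d_n$ denote (\ref{eqn:dn}) with $C^\beta(G_n)$ in place of $C^\beta(F)$. Inequality (\ref{eqn:sample}) settles this variant for every location-scatter family, including the normal and Student families.

\begin{proposition}
\label{prop:estimated}
Under the assumptions of Proposition \ref{prop:main}, suppose that $F(\mu,\Sigma)$ is the law of $\mu+\Sigma^{1/2}Z$ for a fixed random vector $Z$. Then $\tilde d_n\to0$ almost surely.
\end{proposition}

\begin{proof}
Fix $\delta,r>0$. Almost surely, for large $n$, the affine bijection $A_n(x)=\mu_0+\Sigma_0^{1/2}C_{0n}^{-1/2}(x-T_{0n})$ is well defined and moves each point of the ball $\|x\|\le r$ by at most $\delta$. It carries $G_n$ to $F$ and half-spaces to half-spaces. Hence $\dHS(A_n(x);F)=\dHS(x;G_n)$, and $A_n$ maps $C^\beta(G_n)$ onto $C^\beta(F)$.

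Let $x\in C^\beta(G_n)$. If $\|x\|\le r$, use (\ref{eqn:sample}) with $y=A_n(x)$, for which (\ref{eqn:assumption}) gives $\dHS(y;F_0)\le \dHS(x;G_n)$. If $\|x\|>r$, use it with $y=x$, noting that some half-space contains $x$ and misses the ball. Altogether,
\begin{equation*}
\tilde d_n\le w(2\delta)+a_n+F_0\{z:\|z\|>r\}.
\end{equation*}
Let $n\to\infty$, and then $r=1/\delta\to\infty$ through the integers.
\end{proof}

\section{Examples}
\label{sec:examples}

The proofs above do not depend on this section. The first example shows that the second uniform limit of Section \ref{sec:introduction} can fail under the assumptions of Proposition \ref{prop:main}. The second shows that continuity alone is not enough in Proposition \ref{prop:estimated}. In both, $1/2<\beta<1$.

\subsection{A reference depth that does not converge}

Let $Z$ be uniform on the perimeter of the square $|z_1|+|z_2|\le1$, and let $F(\mu,\Sigma)$ be the law of $\mu+\Sigma^{1/2}Z$. Take $\mu_0=0$ and $\Sigma_0=I$, so that $F$ has a continuous distribution function.

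A point of the perimeter lying a fraction $s\le1/2$ of a side away from the nearest vertex has depth $s/4$. Indeed, every half-plane containing it contains one of the two pieces of its side, and half-planes cutting off that vertex approach this bound. It follows that $C^\beta(F)=\{x:\dHS(x;F)<\alpha\}$ with $\alpha=(1-\beta)/8$. The midpoints of the sides have depth $1/8$, so the depth is at least $1/8$ on their convex hull $[-\frac12,\frac12]^2$.

Let $F_0$ be uniform on the disc $\|z\|\le\frac12$. It is elliptically symmetric and its depth vanishes on $C^\beta(F)$, so (\ref{eqn:assumption}) holds. Take $T_{0n}=0$ and $C_{0n}=\frac{n}{n+1}I$. The perimeter points with $s=2\alpha$ have depth $\alpha/2$ under $F$ and depth zero under $G_n$. Hence
\begin{equation*}
\sup_{x\in C^\beta(F)}\{\dHS(x;F)-\dHS(x;G_n)\}\ge\alpha/2\qquad\text{for all } n .
\end{equation*}
This is the third term of the original decomposition. It does not tend to zero, yet the filter is consistent by Proposition \ref{prop:main}.

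\subsection{A tail region that jumps}

Let $d=1$, $\alpha=(1-\beta)/2$, $\mu_0=0$ and $\Sigma_0=1$. Let $F(0,\Sigma)$ spread mass $\beta+\min(|\Sigma-1|,\alpha)$ uniformly over $[-\frac12,\frac12]$ and the rest uniformly over $[-3,-2]\cup[2,3]$, and let $F(\mu,\Sigma)$ be its translate by $\mu$. This family is continuous and $C^\beta(F)=\{x:|x|>2\}$, so (\ref{eqn:assumption}) holds for $F_0$ uniform on $[-2,2]$.

For $T_{0n}=0$ and $C_{0n}=1+1/n$, the point $1$ lies in $C^\beta(G_n)$ and $\dHS(1;G_n)<\alpha$, whereas $\dHS(1;\hat F_n)\to1/4$. Hence $\liminf_n\tilde d_n\ge1/4-\alpha>0$ almost surely.

\section{Conclusions}
\label{sec:conclusions}

Consistency of the HS-filter follows from one grid inequality, used once for the sample and once for the reference. Neither elliptical symmetry nor any smoothness of the reference distribution plays a role.

The Vapnik--Chervonenkis theory remains the better tool for rates of convergence, and for the sample depth of distributions without a density. Neither is part of the consistency theorem. Like the original theorem, our results concern the exact sample depth, and not the random approximation often used to compute it.

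\begin{thebibliography}{99}

\bibitem[Agostinelli et~al.(2015)]{ALYZ2015}
C. Agostinelli, A. Leung, V.J. Yohai and R.H. Zamar.
Robust estimation of multivariate location and scatter in the presence of cellwise and casewise contamination.
\emph{TEST}, 24:441--461, 2015.

\bibitem[Alqallaf et~al.(2009)]{Alqallaf2009}
F. Alqallaf, S. Van Aelst, V.J. Yohai and R.H. Zamar.
Propagation of outliers in multivariate data.
\emph{The Annals of Statistics}, 37:311--331, 2009.

\bibitem[Billingsley(1999)]{Billingsley1999}
P. Billingsley.
\emph{Convergence of Probability Measures}. Second edition, Wiley, 1999.

\bibitem[Billingsley and Tops{\o}e(1967)]{BT1967}
P. Billingsley and F. Tops{\o}e.
Uniformity in weak convergence.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 7:1--16, 1967.

\bibitem[Donoho and Gasko(1992)]{DG1992}
D.L. Donoho and M. Gasko.
Breakdown properties of location estimates based on halfspace depth and projected outlyingness.
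\emph{The Annals of Statistics}, 20:1803--1827, 1992.

\bibitem[Gervini and Yohai(2002)]{GY2002}
D. Gervini and V.J. Yohai.
A class of robust and fully efficient regression estimators.
\emph{The Annals of Statistics}, 30:583--616, 2002.

\bibitem[Leung et~al.(2017)]{LYZ2017}
A. Leung, V.J. Yohai and R.H. Zamar.
Multivariate location and scatter matrix estimation under cellwise and casewise contamination.
\emph{Computational Statistics \& Data Analysis}, 111:59--76, 2017.

\bibitem[Molchanov and Nagy(2026)]{MN2026}
I. Molchanov and S. Nagy.
Depth based on translates of a convex body: geometry, floating bodies, and empirical theory.
arXiv:2610.26108, 2026.

\bibitem[Ranga Rao(1962)]{Rao1962}
R. Ranga Rao.
Relations between weak and uniform convergence of measures with applications.
\emph{The Annals of Mathematical Statistics}, 33:659--680, 1962.

\bibitem[Saraceno and Agostinelli(2021)]{SA2021}
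G. Saraceno and C. Agostinelli.
Robust multivariate estimation based on statistical depth filters.
\emph{TEST}, 30:935--959, 2021. arXiv:1909.04325.

\bibitem[Scheff\'e(1947)]{Scheffe1947}
H. Scheff\'e.
A useful convergence theorem for probability distributions.
\emph{The Annals of Mathematical Statistics}, 18:434--438, 1947.

\bibitem[Vapnik and Chervonenkis(1971)]{VC1971}
V.N. Vapnik and A.Ya. Chervonenkis.
On the uniform convergence of relative frequencies of events to their probabilities.
\emph{Theory of Probability and its Applications}, 16:264--280, 1971.

\end{thebibliography}

\end{document}
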